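# Hölder Stability and Exact Regularity Moduli of Max-Type Inequality Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider systems $\{\max_i a_{ti}x_i\ge b_t,\ t\in T\}$ on $\mathbb R^n_+$, with non-negative coefficients, an arbitrary index set and supremum norms. López and Vera de Serio showed that a consistent system remains consistent under small perturbations exactly when its feasible set mapping is lower semicontinuous. They derived metric regularity from this stability at strictly positive solutions, or under a further hypothesis on the coefficients. We prove that stability is equivalent to metric regularity of order $1/2$ at every solution, and also to the Aubin property of order $1/2$ under perturbations of all the coefficients. The exponent cannot be increased, already for $n=2$; in particular, stability does not imply ordinary metric regularity. The proof rests on a sharp global error bound. For every stable system, every solution and every order in $[1/2,1]$, we then characterize both properties and compute their exact moduli from the nominal data.

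**Key words:** *stability, semi-infinite systems, max-type functions, monotonic analysis, Hölder metric regularity, Aubin property, error bounds*

**Mathematics Subject Classification:** *90C34, 90C31, 49J53*

## 1 Introduction

Abstract convexity, as presented by Rubinov in [15], replaces linear functions by other elementary functions suited to a given class of sets. In monotonic analysis this role is played by the *max-type functions*
$$\langle a,x\rangle:=\max_{i\in I}a_ix_i,\qquad a,x\in\mathbb R^n_+,\quad I:=\{1,\dots,n\},$$
and by their min-type counterparts. The solution set $F\subset\mathbb R^n_+$ of a system
$$\sigma=\{\langle a_t,x\rangle\ge b_t,\ t\in T\},\qquad a_t\in\mathbb R^n_+,\ b_t\ge0,$$
is closed and *co-normal*: it contains every point lying above one of its points. In general it is not convex. This paper determines how fast $F$ can move when the coefficients change.

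We work in the setting of López and Vera de Serio [12]. The non-empty set $T$ is fixed and arbitrary, and the coefficients need not be bounded. The space $\Theta$ of all these systems carries the extended distance
$$d(\sigma_1,\sigma):=\sup_{t\in T}\max\{\|a^1_t-a_t\|,\ |b^1_t-b_t|\},$$
where $\|\cdot\|$ is the $l^\infty$-norm. We write $\mathcal F(\sigma_1)$ for the solution set of $\sigma_1$ and $\Theta_c$ for the set of consistent systems. The system $\sigma$ is *stable* if $\sigma\in\operatorname{int}\Theta_c$. Perturbations of the right-hand side alone are described by the inverse of
$$\mathcal M(x):=\{f\in\mathbb R^T_+ : f_t\le\langle a_t,x\rangle\text{ for all }t\in T\}.$$

Following the study of min-type systems in [11], it was proved in [12, Section 4] that the stability of a consistent system is equivalent to each of several qualitative properties. These include the lower semicontinuity of $\mathcal F$, the strong Slater condition and a Robinson–Ursescu condition. Metric regularity is missing from that list. Regularity of $\mathcal M$ at all solutions implies stability [12, Proposition 5.2], but the converse was obtained only at strictly positive solutions [12, Corollary 5.5], or when the non-zero entries $a_{ti}$ are bounded away from zero [12, Theorem 5.9]. No rate was given for perturbations of the vectors $a_t$. We know of no later work settling these questions.

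Much more is known for linear and convex systems. There a Slater point yields a Lipschitzian error bound on bounded sets [14], and formulas are available for regularity moduli [4, 5, 8], for the distance to ill-posedness [6], and for Hoffman constants and calmness moduli [2, 3]. These results do not apply to the reverse convex inequalities $\langle a_t,x\rangle\ge b_t$. Hölder regularity of general mappings is studied in [1, 7, 9], through criteria which have to be verified for the mapping at hand. Explicit exponents for polynomial semi-infinite systems are given in [10].

Our results are the following.

- A consistent system is stable if and only if $\mathcal M$ is metrically regular of order $1/2$ at every solution, and if and only if $\mathcal F$ has the Aubin property of order $1/2$ at every solution (Theorem 4.2). No larger exponent works in general, even for $n=2$, $T=[0,1]$ and polynomial coefficients (Example 4.3). Thus the converse of [12, Proposition 5.2] is false.
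- For a stable system and $q\in[1/2,1]$, we compute the modulus of metric regularity of order $q$ at every solution (Theorem 5.2). Whether it is finite depends only on the vectors $a_t$ and the support of the solution (Theorem 5.3). This identifies the systems for which the above converse holds (Corollary 5.4).
- For a stable system with all coefficients perturbed, the best order in $]0,1]$ at a solution is either $1$ or $1/2$. We decide which case occurs and compute the moduli (Proposition 6.1 and Theorem 6.2).

The paper is organized as follows. Section 2 fixes the notation. Section 3 proves a sharp global error bound, which contains [12, Theorem 5.3] and removes its restriction to a cone. Section 4 establishes the equivalence theorem and a version for increasing positively homogeneous functions. Sections 5 and 6 give the exact moduli for right-hand side perturbations and full perturbations, respectively.

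## 2 Notation and Preliminary Results

Vectors are ordered coordinatewise. We use the following notation:

- $\mathbf 0$ and $\mathbf 1$ are the vectors of zeros and of ones, and $e^i$ is the $i$-th unit vector;
- $c^+:=\max\{c,0\}$, $\sup\emptyset=\max\emptyset:=0$ and $\inf\emptyset:=+\infty$;
- $c/0:=+\infty$ for $c>0$, and $c/(+\infty):=0$;
- the coefficients of a system $\sigma_l$ are $a^l_t$ and $b^l_t$, and $F:=\mathcal F(\sigma)$;
- $\delta(\sigma):=\inf_{t}\|a_t\|$;
- $s(y,\sigma):=\sup_t\,(b_t-\langle a_t,y\rangle)^+$ is the *residual* of $y\in\mathbb R^n_+$.

An index $t$ is *violated* by $y$ in $\sigma$ if $\langle a_t,y\rangle<b_t$. If $\sigma_1$ differs from $\sigma$ only in its right-hand side $b^1$, then
$$\mathcal M^{-1}(b^1)=\mathcal F(\sigma_1),\qquad d(b^1,\mathcal M(y))=s(y,\sigma_1).\tag{2.1}$$
Since $|\langle a,y\rangle-\langle a',y\rangle|\le\|a-a'\|\,\|y\|$, any two systems satisfy
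$$s(y,\sigma_1)\le(1+\|y\|)\,d(\sigma_1,\sigma_2)\quad\text{for all }y\in\mathcal F(\sigma_2).\tag{2.2}$$

**Proposition 2.1** ([12, Propositions 4.3 and 4.6]). *For $\sigma\in\Theta_c$ the following are equivalent: $\sigma$ is stable; $\delta(\sigma)>0$; there are $x^0\in\mathbb R^n_+$ and $\tau>0$ with $\langle a_t,x^0\rangle\ge b_t+\tau$ for all $t$.*

Distances to co-normal sets can be measured along $\mathbf 1$. This idea appears in [13] for downward sets, and for consistent systems the next lemma is [12, Proposition 5.6]. Note that $r\mapsto\langle a,y+r\mathbf 1\rangle$ is continuous, strictly increasing and unbounded on $\mathbb R_+$ when $a\ne\mathbf 0$.

**Lemma 2.2.** *Let $\sigma\in\Theta$ have $a_t\neq\mathbf 0$ for all $t$, and let $y\in\mathbb R^n_+$. Then*
$$d(y,F)=\sup_{t\in T}r_t,\qquad\text{where } r_t:=\min\{r\ge0:\langle a_t,y+r\mathbf 1\rangle\ge b_t\}.$$

*Proof.* If $x\in F$, then $y+\|x-y\|\mathbf 1\ge x$, so $r_t\le\|x-y\|$ for every $t$. Conversely, if $r:=\sup_tr_t$ is finite, then $y+r\mathbf 1\in F$. □

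## 3 Solvability and Error Bounds for Max-type Systems

We begin with three estimates for a single inequality.

**Lemma 3.1.** *Let $a,y\in\mathbb R^n_+$, $r>0$, $\beta:=\langle a,y+r\mathbf 1\rangle$ and $u:=\min_jy_j$. If $i\in I$ and $w\ge\beta-a_iy_i$, then*
$$a_ir\le w,\qquad \beta r\le w(y_i+r),\qquad \|a\|\,r(u+r)\le w(y_i+r).$$

*Proof.* The first inequality follows from $a_i(y_i+r)\le\beta$. It gives $\beta r\le(w+a_iy_i)r\le wr+wy_i$, which is the second. The third follows from the second and $\|a\|(u+r)\le\beta$. □

**Theorem 3.2.** *Let $\sigma\in\Theta$ with $\delta:=\delta(\sigma)>0$, and let $y\in\mathbb R^n_+$ have finite residual $s:=s(y,\sigma)$. Put $u:=\min_iy_i$ and $v:=\|y\|$. Then $\sigma$ is consistent, and $D:=d(y,F)$ satisfies*
$$\delta D(u+D)\le s(v+D).\tag{3.1}$$
*In particular,*
$$D\le\frac s\delta+\sqrt{\frac{(v-u)\,s}{\delta}}.\tag{3.2}$$
*For any prescribed $y\in\mathbb R^n_+$, $\delta>0$ and $D>0$, equality holds in (3.1) for a suitable system with a single inequality.*

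*Proof.* Let $t$ be violated by $y$, and choose $i$ with $a_{ti}y_i=\langle a_t,y\rangle$. Lemma 3.1, with $r=r_t$, $\beta=b_t$ and $w=s$, gives
$$\delta r_t(u+r_t)\le s(v+r_t).$$
This also holds for the other indices, for which $r_t=0$. The numbers $r\ge0$ with $\delta r(u+r)\le s(v+r)$ form a compact set. By Lemma 2.2, $D$ belongs to this set, which proves consistency and (3.1).

Inequality (3.1) can be rewritten as
$$(D-s/\delta)(u+D)\le(v-u)\,s/\delta.\tag{3.3}$$
If $D>s/\delta$, the left-hand side is at least $(D-s/\delta)^2$. Hence (3.2) holds.

For the last assertion, put $\beta:=\delta(u+D)$ and $a_j:=\beta/(y_j+D)$ for $j\in I$. Then $\|a\|=\delta$ and $\langle a,y+D\mathbf 1\rangle=\beta$, so $y$ is at distance $D$ from the solution set of $\langle a,x\rangle\ge\beta$. Its residual is $\beta-\beta v/(v+D)=\delta D(u+D)/(v+D)$. □

**Remark 3.3.** If $u>0$, then (3.3) gives $D\le vs/(u\delta)$. If $y=\mathbf 0$, then (3.2) gives $D\le s/\delta$. These yield both estimates of [12, Theorem 5.3]. The first of them degenerates as $u/v\to0$, whereas (3.2) does not.

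We now allow all the coefficients to vary.

**Corollary 3.4.** (a) *If $\sigma_1,\sigma_2\in\Theta$, $\delta(\sigma_1)>0$, $d(\sigma_1,\sigma_2)<\infty$ and $y\in\mathcal F(\sigma_2)$, then*
$$d(y,\mathcal F(\sigma_1))\le\lambda+\sqrt{\lambda\|y\|},\qquad\text{where }\lambda:=\frac{(1+\|y\|)\,d(\sigma_1,\sigma_2)}{\delta(\sigma_1)}.$$

(b) *If $\sigma\in\Theta_c$, then $d(\sigma,\Theta\setminus\Theta_c)=\delta(\sigma)$.*

*Proof.* Part (a) follows from (2.2) and (3.2).

If $d(\sigma_1,\sigma)<\delta(\sigma)$, then $\delta(\sigma_1)\ge\delta(\sigma)-d(\sigma_1,\sigma)>0$, and (a) with $\sigma_2=\sigma$ shows that $\sigma_1$ is consistent. On the other hand, for $t\in T$ and $\tau>0$, replacing the $t$-th inequality by $\langle\mathbf 0,x\rangle\ge b_t+\tau$ gives an inconsistent system at distance $\max\{\|a_t\|,\tau\}$. This proves (b). □

## 4 Hölder Stability of a Semi-infinite Max-type System

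Given $\sigma\in\Theta_c$ and $z\in F$, we call a pair $(y,\sigma_1)\in\mathbb R^n_+\times\Theta$ *$\eta$-close* if $\|y-z\|<\eta$ and $d(\sigma_1,\sigma)<\eta$. The following notions are standard (see [1, 7]).

**Definition 4.1.** Let $q>0$. The mapping $\mathcal M$ is *metrically regular of order $q$ at $z$ for $b$* if there are $k,\eta>0$ such that
$$d(y,\mathcal M^{-1}(b^1))\le k\,d(b^1,\mathcal M(y))^q\tag{4.1}$$
for all $y\in\mathbb R^n_+$ and $b^1\in\mathbb R^T_+$ with $\|y-z\|<\eta$ and $\sup_t|b^1_t-b_t|<\eta$.

The mapping $\mathcal F$ has the *Aubin property of order $q$ at $(\sigma,z)$* if there are $k,\eta>0$ such that
$$d(y,\mathcal F(\sigma_1))\le k\,d(\sigma_1,\sigma_2)^q\tag{4.2}$$
whenever $(y,\sigma_1)$ and $(y,\sigma_2)$ are $\eta$-close and $y\in\mathcal F(\sigma_2)$.

The infima of the admissible constants $k$ are the *moduli* $\operatorname{reg}_q(\sigma,z)$ and $\operatorname{lip}_q(\sigma,z)$, respectively.

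For $q=1$, (4.1) is the metric regularity considered in [12]. If $\sigma$ is stable, then Corollary 3.4(a), applied to the point $z$ with $\sigma_2=\sigma$, and the triangle inequality show that
$$\Delta(\eta):=\sup\{d(y,\mathcal F(\sigma_1)):(y,\sigma_1)\text{ is }\eta\text{-close}\}\to0\quad\text{as }\eta\downarrow0.\tag{4.3}$$

**Theorem 4.2.** *For $\sigma\in\Theta_c$ the following statements are equivalent:*

(i) *$\sigma\in\operatorname{int}\Theta_c$;*

(ii) *$\mathcal M$ is metrically regular of order $1/2$ at every $z\in F$ for $b$;*

(iii) *$\mathcal F$ has the Aubin property of order $1/2$ at $(\sigma,z)$ for every $z\in F$;*

(iv) *$\mathcal M$ is metrically regular of some order $q>0$ at some $z\in F$ for $b$;*

(v) *$\mathcal F$ has the Aubin property of some order $q>0$ at $(\sigma,z)$ for some $z\in F$.*

*Proof.* (i) ⇒ (ii), (iii). Fix $z\in F$ and put $\delta:=\delta(\sigma)>0$. Take $0<\eta\le\min\{1,\delta/2\}$ with $\Delta(\eta)\le1$. Every $\eta$-close pair has $\delta(\sigma_1)\ge\delta/2$, so (3.1) gives
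$$d(y,\mathcal F(\sigma_1))^2\le\frac{2(\|z\|+2)}{\delta}\,s(y,\sigma_1).$$
This is trivially true when the residual is infinite. Now (2.1) yields (ii), and (2.2) yields (iii).

The implications (ii) ⇒ (iv) and (iii) ⇒ (v) are clear.

(iv) or (v) ⇒ (i). For small $\tau>0$, let $\sigma_1$ be obtained from $\sigma$ by adding $\tau$ to every $b_t$. Then $s(z,\sigma_1)\le\tau=d(\sigma_1,\sigma)$. Either hypothesis gives $d(z,\mathcal F(\sigma_1))\le k\tau^q<\infty$. Hence $\sigma_1$ is consistent, and Proposition 2.1 applies. □

Taking $\sigma_2=\sigma$ and $y=z$ in (iii) recovers the lower semicontinuity of $\mathcal F$, now with a rate. The next example shows that the exponent in (ii) and (iii) is optimal.

**Example 4.3.** Consider in $\mathbb R^2_+$ the system
$$\sigma=\{\max\{tx_1,x_2\}\ge t(1-t),\ t\in[0,1]\}.$$
It has the solution $z=(1,0)$ and $\delta(\sigma)=1$, so it is stable. For $y=(1-h,0)$ with $0<h<1$,
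$$s(y,\sigma)=\max_{t\in[0,1]}t(h-t)=\frac{h^2}4,\qquad d(y,F)\ge r_{h/2}=\frac h2\Big(1-\frac h2\Big)\ge\frac h4 .$$
Letting $h\downarrow0$, we see that (4.1) fails for every $q>1/2$, even with $b^1=b$. So does (4.2): take $\sigma_1=\sigma$, and define $\sigma_2$ by $a^2_t:=a_t$ and $b^2_t:=\min\{b_t,\langle a_t,y\rangle\}$.

The equivalence of (i) and (ii) depends only on monotonicity and homogeneity. To see this, let $X$ be a normed space ordered by a convex cone $K$, and suppose that its closed unit ball is $\{x:-\mathbf 1\le x\le\mathbf 1\}$ for some $\mathbf 1\in K$. Let $f_t:K\to\mathbb R_+$, $t\in T$, be increasing and positively homogeneous of degree $p>0$. For $b\in\mathbb R^T_+$ put
$$S(b):=\{x\in K:f_t(x)\ge b_t,\ t\in T\},\qquad s(y,b):=\sup_t\,(b_t-f_t(y))^+.$$
Regularity of order $q$ at $z\in S(b)$ now means that $d(y,S(b^1))\le k\,s(y,b^1)^q$ for some $k$, all $y\in K$ near $z$ and all $b^1\in\mathbb R^T_+$ uniformly near $b$.

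**Proposition 4.4.** *Such a system is regular of order $1/(p+1)$ at $z\in S(b)$ if and only if $\delta:=\inf_tf_t(\mathbf 1)>0$. For each $p>0$, the statement is false with any larger order.*

*Proof.* (⇐) Let $y\in K$ and $b^1\in\mathbb R^T_+$ with $s:=s(y,b^1)<\infty$. Put $v:=\|y\|$ and $D:=d(y,S(b^1))$. If $0<r<D$, some $t$ satisfies $f_t(y+r\mathbf 1)<b^1_t$. Since $y\le\frac v{v+r}(y+r\mathbf 1)$ and $y+r\mathbf 1\ge r\mathbf 1$,
$$s\ge f_t(y+r\mathbf 1)-f_t(y)\ge\Big(1-\Big(\frac v{v+r}\Big)^p\Big)\delta r^p\ge\min\{1,p\}\,\frac{\delta r^{p+1}}{v+r}.$$
Hence $D$ is finite and
$$\min\{1,p\}\,\delta D^{p+1}\le s(v+D).\tag{4.4}$$
With $y=z$, this shows that $d(z,S(b^1))$ is bounded for $b^1$ near $b$. Therefore $v+D$ is bounded for $(y,b^1)$ near $(z,b)$, and (4.4) gives the required regularity.

(⇒) As in Theorem 4.2, there are $\tau>0$ and $x^0\in K$ with $f_t(x^0)\ge b_t+\tau$ for all $t$. Then $\tau\le\|x^0\|^pf_t(\mathbf 1)$ for all $t$, so $\delta>0$.

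For the last assertion take $f_t(x)=\max\{tx_1,x_2\}^p$ on $\mathbb R^2_+$, with $t\in\,]0,1]$, $b=0$ and $y=z=(1,0)$. Raising only $b_t$ to $f_t(z+t\mathbf 1)=t^p(1+t)^p$ gives $D=t$ and $s=t^p((1+t)^p-1)\sim p\,t^{p+1}$ as $t\downarrow0$. □

## 5 Metric Regularity and Its Modulus

In this section and the next, $\sigma$ is a stable max-type system and $z\in F$. We put
$$\delta:=\delta(\sigma),\qquad m_t:=\langle a_t,z\rangle,\qquad P:=\{i:z_i>0\},\qquad\zeta:=\min_{i\in P}z_i,$$
with $\zeta:=1$ if $z=\mathbf 0$. If $y\in\mathbb R^n_+$ and $\|y-z\|<\eta<\zeta$, then
$$z\le\theta y,\qquad\text{where }\theta:=(1-\eta/\zeta)^{-1}.\tag{5.1}$$
When a pair $(y,\sigma_1)$ is under discussion, $r_t$ denotes the number of Lemma 2.2 for that pair. Thresholds for "small $\eta$" or "small $\varepsilon$" never depend on the indices $t,i$ or on the perturbed data.

All our lower bounds come from changing one inequality.

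**Lemma 5.1.** *Let $t\in T$, $i\in I$, $y\ge z$, $r>0$ and $a'\in\mathbb R^n_+$ satisfy*
$$a'_i>0,\qquad\langle a',y\rangle=a'_iy_i,\qquad\beta:=\langle a',y+r\mathbf 1\rangle=a'_i(y_i+r).\tag{5.2}$$
*Let $\sigma_1$ be obtained from $\sigma$ by replacing the $t$-th inequality by $\langle a',x\rangle\ge\beta$. Then $d(y,\mathcal F(\sigma_1))=r$ and $s(y,\sigma_1)=a'_ir$. Moreover, there is $\sigma_2\in\Theta$ with $y\in\mathcal F(\sigma_2)$ and $d(\sigma_1,\sigma_2)=a'_ir/(1+y_i)$.*

*Proof.* Since $y\ge z$, the point $y$ satisfies all the unchanged inequalities. The first two assertions follow from this and Lemma 2.2. Put $h:=a'_ir/(1+y_i)$. Then $(a'_i+h)y_i=\beta-h$, so we obtain $\sigma_2$ by taking $\langle a'+he^i,x\rangle\ge\beta-h$ as the $t$-th inequality. □

Observe that (5.2) holds for all small $r$ if $a'_i>0$ and $i$ is the only index attaining $\langle a',y\rangle$.

For $\varepsilon>0$ define
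$$E(\varepsilon):=\{(t,i)\in T\times I: a_{ti}>0,\ m_t\le a_{ti}(z_i+\varepsilon)\}$$
and
$$E_q(\varepsilon):=\begin{cases}\{(t,i)\in E(\varepsilon):m_t\le b_t+\varepsilon\},&q=1,\\ \{(t,i)\in E(\varepsilon):m_t\le\varepsilon\},&1/2\le q<1.\end{cases}$$

**Theorem 5.2.** *Let $\sigma\in\operatorname{int}\Theta_c$, $z\in F$ and $q\in[1/2,1]$. Then, in $[0,+\infty]$,*
$$\operatorname{reg}_q(\sigma,z)=\lim_{\varepsilon\downarrow0}R_q(\varepsilon),\qquad\text{where }R_q(\varepsilon):=\sup_{(t,i)\in E_q(\varepsilon)}a_{ti}^{1-2q}\Big(\frac{z_i+\varepsilon}{\|a_t\|}\Big)^{1-q}.$$

*Proof.* The limit exists because $R_q$ is non-decreasing in $\varepsilon$.

(≤) Fix $\varepsilon>0$. Let $(y,\sigma_1)$ be $\eta$-close, with $a^1_t=a_t$ for all $t$. We may assume that $s:=s(y,\sigma_1)$ is finite. Let $t$ be violated by $y$ in $\sigma_1$. Choose $i$ with $a_{ti}>0$ and $a_{ti}y_i=\langle a_t,y\rangle$; if $\langle a_t,y\rangle=0$, any $i$ with $a_{ti}>0$ will do. By (5.1),
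$$m_t\le\theta a_{ti}y_i.\tag{5.3}$$
For small $\eta$ we have $\theta y_i\le z_i+\varepsilon$, so $(t,i)\in E(\varepsilon)$. By (4.3) we also have $y_i+r_t\le z_i+\varepsilon$ for small $\eta$. Lemma 3.1 with $w=s$ then gives
$$r_t\le\frac s{a_{ti}},\qquad r_t^2\le\frac{s(z_i+\varepsilon)}{\|a_t\|}.\tag{5.4}$$
We distinguish three cases.

i) $(t,i)\in E_q(\varepsilon)$. By (5.4), $r_t=r_t^{2q-1}(r_t^2)^{1-q}\le R_q(\varepsilon)s^q$.

ii) $q=1$ and $m_t>b_t+\varepsilon$. Since $a_{ti}y_i<b^1_t<b_t+\eta$, inequality (5.3) gives
$$\varepsilon-\eta<(\theta-1)\,a_{ti}\,(\|z\|+\eta).$$
For small $\eta$ this forces $a_{ti}\ge1/\varepsilon$, and so $r_t\le\varepsilon s$.

iii) $q<1$ and $m_t>\varepsilon$. Then $a_{ti}>\varepsilon/(\|z\|+\varepsilon)$, because $(t,i)\in E(\varepsilon)$. Thus $r_t\le(s/a_{ti})^q\Delta(\eta)^{1-q}\le\varepsilon s^q$ for small $\eta$.

Lemma 2.2 now yields $\operatorname{reg}_q(\sigma,z)\le\max\{R_q(\varepsilon),\varepsilon\}$. Let $\varepsilon\downarrow0$.

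(≥) Suppose that (4.1) holds with constants $k,\eta$. We show that $R_q(\varepsilon)\le k$ for small $\varepsilon\in\,]0,1[$. Take $(t,i)\in E_q(\varepsilon)$ and put $\alpha:=a_{ti}$, so that
$$\alpha z_i\le m_t\le\alpha(z_i+\varepsilon).$$

i) The case $q=1$. Assume that $\alpha<1/k$, and let $y:=z+2\varepsilon e^i$. Then $\alpha y_i>m_t\ge a_{tj}y_j$ for $j\ne i$. Hence Lemma 5.1 applies with $a'=a_t$ and some $r\in\,]0,\varepsilon[$, and
$$0\le\beta-b_t\le\varepsilon+3\varepsilon/k.$$
For small $\varepsilon$ the pair $(y,\sigma_1)$ is $\eta$-close. Then (4.1) gives $r\le k\alpha r<r$, a contradiction. Therefore $1/\alpha\le k$.

ii) The case $q<1$ and $\alpha\ge1$. Here $z_i\le m_t\le\varepsilon$. The term of $(t,i)$ in $R_q(\varepsilon)$ is thus at most $(2\varepsilon/\delta)^{1-q}$, which is at most $k$ for small $\varepsilon$.

iii) The case $q<1$ and $\alpha<1$. Put
$$y:=z+\sqrt\varepsilon\,e^i,\qquad r:=\frac{\alpha(z_i+\varepsilon)}{\|a_t\|}\le\frac{2\varepsilon}\delta .$$
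Let $j\ne i$. If $j\notin P$, then $a_{tj}(y_j+r)\le\|a_t\|r\le\alpha y_i$. If $j\in P$, then for small $\varepsilon$
$$a_{tj}(y_j+r)\le m_t\Big(1+\frac r\zeta\Big)\le\alpha(z_i+\varepsilon)\Big(1+\frac{2\varepsilon}{\delta\zeta}\Big)\le\alpha(z_i+\sqrt\varepsilon)=\alpha y_i .$$
So (5.2) holds with $a'=a_t$. Moreover $b_t\le m_t\le\beta\le\varepsilon+\sqrt\varepsilon+2\varepsilon/\delta$, so $(y,\sigma_1)$ is $\eta$-close for small $\varepsilon$. Now (4.1) reads $r\le k(\alpha r)^q$, that is,
$$k\ge\alpha^{-q}r^{1-q}=\alpha^{1-2q}\Big(\frac{z_i+\varepsilon}{\|a_t\|}\Big)^{1-q}.\qquad\square$$

For finite $T$ and $q=1$ the formula becomes
$$\operatorname{reg}_1(\sigma,z)=\max\{1/a_{ti}: a_{ti}>0,\ a_{ti}z_i=m_t=b_t\}.$$

For arbitrary $T$, finiteness of the modulus has a simple description. Given $J\subset I$, let
$$\rho_t(J):=\begin{cases}\max_{i\in J}a_{ti},&\text{if this number is positive},\\ \min\{a_{ti}:i\in I,\ a_{ti}>0\},&\text{otherwise}.\end{cases}$$

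**Theorem 5.3.** *Let $\sigma\in\operatorname{int}\Theta_c$, let $z\in F$ have support $P$, and let $q\in[1/2,1]$. Then $\mathcal M$ is metrically regular of order $q$ at $z$ for $b$ if and only if*
$$\inf_{t\in T}\ \rho_t(P)^{2q-1}\,\|a_t\|^{1-q}>0.\tag{5.5}$$

*Proof.* (⇐) Let $(t,i)\in E(1)$. If $m_t=0$, then $a_{ti}\ge\rho_t(P)$. If $m_t>0$, then $a_{ti}(\|z\|+1)\ge m_t\ge\zeta\rho_t(P)$. Since $1-2q\le0$, condition (5.5) implies $R_q(1)<\infty$, and Theorem 5.2 applies.

(⇒) Suppose that the expression in (5.5) tends to zero along a sequence $\{t_l\}$. Since $\|a_t\|\ge\delta$, we must have $q>1/2$ and $\rho_{t_l}(P)\to0$. Hence $m_{t_l}\le\|z\|\rho_{t_l}(P)\to0$.

If $m_{t_l}>0$, let $i_l$ be an index attaining $\langle a_{t_l},z\rangle$. Otherwise let $i_l$ be the index of a least positive entry of $a_{t_l}$. In both cases
$$0<a_{t_li_l}\le\rho_{t_l}(P),\qquad a_{t_li_l}z_{i_l}=m_{t_l}.$$
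For each $\varepsilon>0$ and all large $l$ we therefore have $(t_l,i_l)\in E_q(\varepsilon)$, and
$$R_q(\varepsilon)\ge\frac{\varepsilon^{1-q}}{\rho_{t_l}(P)^{2q-1}\|a_{t_l}\|^{1-q}}\to\infty .$$
Thus $\operatorname{reg}_q(\sigma,z)=\infty$. □

We can now determine when the converse of [12, Proposition 5.2] holds.

**Corollary 5.4.** *Let $\sigma\in\operatorname{int}\Theta_c$. Then $\mathcal M$ is metrically regular (of order $1$) at every $z\in F$ for $b$ if and only if $\inf_t\rho_t(J)>0$ for every $J\subset I$ with the following property: for some $C>0$, $b_t\le C\max_{i\in J}a_{ti}$ for all $t$.*

*Proof.* If $J$ has this property, then $C\sum_{i\in J}e^i$ is a solution with support $J$. Conversely, the support of a solution $z$ has the property with $C=\|z\|+1$. Apply Theorem 5.3 with $q=1$. □

**Remark 5.5.** Since $\rho_t(I)=\|a_t\|$, Theorem 5.3 contains [12, Corollary 5.5]. The extra hypothesis of [12, Theorem 5.9] is $\inf_t\rho_t(\emptyset)>0$. It is sufficient for regularity at every solution because $\rho_t(J)\ge\rho_t(\emptyset)$. It is not necessary, as the system $\{\max\{tx_1,x_2\}\ge1,\ t\in\,]0,1]\}$ shows.

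If the vectors $a_t$ are bounded, (5.5) shows that regularity of some order in $]1/2,1]$ implies regularity of order $1$. For unbounded coefficients every intermediate order occurs.

**Example 5.6.** For $c\ge0$, consider $\{\max\{tx_1,t^{-c}x_2\}\ge0,\ t\in\,]0,1]\}$ at $z=(1,0)$. Here $\rho_t(P)=t$ and $\|a_t\|=t^{-c}$, so (5.5) holds exactly when $q\le(1+c)/(2+c)$. This threshold takes every value in $[1/2,1[$.

## 6 Perturbations of All the Coefficients

We first record the estimates behind the upper bounds. Let $\eta<\min\{1,\delta,\zeta\}$, and let $(y,\sigma_1)$ and $(y,\sigma_2)$ be $\eta$-close with $y\in\mathcal F(\sigma_2)$. Put $h:=d(\sigma_1,\sigma_2)<2\eta$. Given $t$ violated by $y$ in $\sigma_1$, choose $i$ with $a^2_{ti}y_i\ge b^2_t$. Then
$$0<b^1_t-a^1_{ti}y_i\le h(1+y_i),\tag{6.1}$$
and Lemma 3.1 gives
$$a^1_{ti}r_t\le h(1+y_i),\qquad\max\{b^1_tr_t,\ \|a^1_t\|r_t^2\}\le h(1+y_i)(y_i+r_t).\tag{6.2}$$
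Also, by (5.1) and $\langle a^1_t,y\rangle<b^1_t$,
$$m_t\le\langle a^1_t,z\rangle+\eta\|z\|\le\theta b^1_t+\eta\|z\|.\tag{6.3}$$

For $\varepsilon>0$ let
$$N(\varepsilon):=\{(t,i)\in T\times I: b_t-\varepsilon\le a_{ti}z_i,\ m_t\le b_t+\varepsilon\}.$$
Pairs with $a_{ti}=0$ are now admitted, since a perturbation can make such an entry positive. The following formula is a max-type counterpart of the results of [5] for linear systems.

**Proposition 6.1.** *Let $\sigma\in\operatorname{int}\Theta_c$ and $z\in F$. Then, in $[0,+\infty]$,*
$$\operatorname{lip}_1(\sigma,z)=\lim_{\varepsilon\downarrow0}L(\varepsilon),\qquad\text{where }L(\varepsilon):=\sup_{(t,i)\in N(\varepsilon)}\frac{1+z_i}{a_{ti}}.$$

*Proof.* (≤) The function $L$ is non-decreasing, and we may assume that its limit is finite. Fix $\varepsilon$ with $L:=L(\varepsilon)<\infty$, and take $t,i$ as in (6.1). If $a^1_{ti}\ge1/\varepsilon$, then $r_t\le\varepsilon(\|z\|+2)h$ by (6.2).

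Suppose that $a^1_{ti}<1/\varepsilon$. With constants depending only on $\varepsilon$ and $z$,
$$a^1_{ti}y_i-a_{ti}z_i=a^1_{ti}(y_i-z_i)+(a^1_{ti}-a_{ti})z_i=O(\eta).$$
By (6.1), $b^1_t=O(1)$ and $b_t=a_{ti}z_i+O(\eta)$. Then (6.3) gives $m_t\le b_t+O(\eta)$. Hence $(t,i)\in N(\varepsilon)$ for small $\eta$. In particular $L>0$, and
$$a^1_{ti}\ge\frac{1+z_i}L-\eta\ge\frac{(1+z_i)(1-\eta L)}L .$$
For small $\eta$, (6.2) now yields $r_t\le hL(1+\eta)/(1-\eta L)$.

Applying Lemma 2.2 and letting $\eta\downarrow0$, we obtain $\operatorname{lip}_1(\sigma,z)\le\max\{L(\varepsilon),\varepsilon(\|z\|+2)\}$. Let $\varepsilon\downarrow0$.

(≥) Suppose that (4.2) holds with $q=1$ and constants $k,\eta$. Choose $\varepsilon$ with $\max\{\varepsilon,2\varepsilon/\zeta\}<\eta$, and let $(t,i)\in N(\varepsilon)$. For $\tau>0$ put
$$y:=z+\tau e^i,\qquad a'_i:=a_{ti}+\tau,\qquad a'_j:=(a_{tj}-2\varepsilon/\zeta)^+\quad(j\ne i).$$
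For $j\ne i$ we have
$$a'_jy_j\le(m_t-2\varepsilon)^+\le a_{ti}z_i<a'_iy_i.$$
So Lemma 5.1 applies for all sufficiently small $r$. Since $|a_{ti}z_i-b_t|\le\varepsilon$, the resulting pairs $(y,\sigma_1)$ and $(y,\sigma_2)$ are $\eta$-close if $\tau$, and then $r$, are small enough. Inequality (4.2) gives $1+z_i+\tau\le k(a_{ti}+\tau)$. Letting $\tau\downarrow0$, we conclude that $L(\varepsilon)\le k$. □

Finally, define
$$\mu(z):=\begin{cases}\inf_t\langle a_t,z\rangle,&z\ne\mathbf 0,\\ \inf_{t,i}a_{ti},&z=\mathbf 0,\end{cases}$$
and
$$\delta_z(\varepsilon):=\inf\{\|a_t\|:m_t\le\varepsilon\},\qquad\delta_z:=\lim_{\varepsilon\downarrow0}\delta_z(\varepsilon)\in[\delta,+\infty].$$

**Theorem 6.2.** *Let $\sigma\in\operatorname{int}\Theta_c$ and $z\in F$.*

(a) *If $\mu(z)>0$, then $\operatorname{lip}_1(\sigma,z)<\infty$, and $\operatorname{lip}_q(\sigma,z)=0$ for $0<q<1$.*

(b) *If $\mu(z)=0$, then $\operatorname{lip}_q(\sigma,z)=\infty$ for every $q>1/2$.*

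(c) *In both cases,*
$$\operatorname{lip}_{1/2}(\sigma,z)=\sqrt{\frac{\|z\|\,(1+\|z\|)}{\delta_z}} .$$

*Proof.* (a) If $z=\mathbf 0$, then $L(\varepsilon)\le1/\mu(z)$. If $z\ne\mathbf 0$ and $\varepsilon\le\mu(z)/4$, every $(t,i)\in N(\varepsilon)$ satisfies $a_{ti}\|z\|\ge m_t-2\varepsilon\ge\mu(z)/2$. In both cases $\operatorname{lip}_1(\sigma,z)$ is finite by Proposition 6.1. The assertion for $q<1$ follows from $h\le(2\eta)^{1-q}h^q$.

(b) Given $\eta>0$, choose $\varepsilon>0$ with $\max\{\varepsilon,\varepsilon/\zeta\}<\min\{\eta,\delta\}$.

- If $z\ne\mathbf 0$, take any $t$ with $m_t\le\varepsilon$, take $i$ with $z_i=\|z\|$, and put $y:=z$.
- If $z=\mathbf 0$, take $(t,i)$ with $a_{ti}\le\varepsilon$, and put $y:=\varepsilon e^i$.

Let $J$ be the support of $y$. In both cases $y_i>0$, $b_t\le\varepsilon$, and $a_{tj}\le\varepsilon/\zeta<\delta$ for $j\in J$. Hence $A:=\|a_t\|$ is attained at an index outside $J$. For $r>0$ define
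$$a'_i:=\frac{Ar}{y_i+r},\qquad a'_j:=0\quad(j\in J\setminus\{i\}),\qquad a'_j:=a_{tj}\quad(j\notin J).$$
Then (5.2) holds with $\beta=Ar$. Lemma 5.1 provides $\sigma_1,\sigma_2$ with $y\in\mathcal F(\sigma_2)$ and
$$d(y,\mathcal F(\sigma_1))=r,\qquad d(\sigma_1,\sigma_2)=\frac{Ar^2}{(y_i+r)(1+y_i)}.$$
As $r\downarrow0$, the numbers $a'_i$, $\beta$ and $d(\sigma_1,\sigma_2)$ tend to zero. So both pairs are eventually $\eta$-close, and
$$\frac{d(y,\mathcal F(\sigma_1))}{d(\sigma_1,\sigma_2)^{1/2}}\to\sqrt{\frac{y_i(1+y_i)}{\|a_t\|}}>0.\tag{6.4}$$
Since $\eta$ was arbitrary, (4.2) cannot hold with $q>1/2$.

(c) (≥) The right-hand side vanishes if $z=\mathbf 0$ or $\mu(z)>0$. In the remaining case, let (4.2) hold with $q=1/2$ and constants $k,\eta$, and choose $\varepsilon$ as in (b). Then (6.4) applies, with $y_i=\|z\|$, to every $t$ such that $m_t\le\varepsilon$. Therefore
$$k^2\ge\frac{\|z\|(1+\|z\|)}{\delta_z(\varepsilon)}\ge\frac{\|z\|(1+\|z\|)}{\delta_z}.$$

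(≤) Fix $\varepsilon>0$, take $t,i$ as in (6.1), and put
$$B(\eta):=(1+\|z\|+\eta)\,(\|z\|+\eta+\Delta(\eta)).$$
If $m_t\le\varepsilon$, then (6.2) gives
$$r_t^2\le\frac{B(\eta)}{\delta_z(\varepsilon)-\eta}\,h.$$
If $m_t>\varepsilon$, then $b^1_t\ge\varepsilon/2$ for small $\eta$, by (6.3). In this case (6.2) gives
$$r_t^2\le\Delta(\eta)\,r_t\le\frac{2\Delta(\eta)B(\eta)}\varepsilon\,h.$$
As $\eta\downarrow0$ we have $\Delta(\eta)\to0$ and $B(\eta)\to\|z\|(1+\|z\|)$. By Lemma 2.2,
$$\operatorname{lip}_{1/2}(\sigma,z)^2\le\frac{\|z\|(1+\|z\|)}{\delta_z(\varepsilon)},$$
and it remains to let $\varepsilon\downarrow0$. □

For finite systems, stability is equivalent to ordinary metric regularity of $\mathcal M$ at every solution [12, Corollary 5.10]. The last example shows that the corresponding statement for full perturbations is false, even for one inequality.

**Example 6.3.** Consider $\sigma=\{\max\{0\cdot x_1,x_2\}\ge0\}$ at $z=(1,0)$. Theorem 5.2 gives $\operatorname{reg}_1(\sigma,z)=1$. However, $\mu(z)=0$ and $\delta_z=1$. By Theorem 6.2, $\operatorname{lip}_{1/2}(\sigma,z)=\sqrt2$, and $\mathcal F$ has the Aubin property of no order greater than $1/2$ at $(\sigma,z)$.
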